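\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\prob}{\mathbb P}
\newcommand{\esp}{\mathbb E}
\newcommand{\var}{\mathbb{V}\mathrm{ar}}
\newcommand{\ind}{\mathbb I}
\newcommand{\pl}{\mathrm{PL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\bM}{\mathbf M}
\newcommand{\bA}{\mathbf A}
\newcommand{\bx}{\mathbf x}
\newcommand{\bv}{\mathbf v}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bD}{\boldsymbol\Delta}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\convprob}{\buildrel{p}\over\longrightarrow}

\begin{document}

\title{Sharp consistency conditions and minimax rates for threshold detection
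under a semiparametric regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the threshold semiparametric regression model $Y=r(X)+\varepsilon$, the function $r$ is linear above an unknown point $u_0$ and unspecified below it. Boente, Leonardi, Rodriguez and Sued gave a sufficient condition for the consistency of a penalized least squares estimator of $u_0$. We replace it by a necessary and sufficient one, which shows that their condition is correct exactly when $\esp(\varepsilon^4)<\infty$. We then construct an estimator that is consistent under second moments alone, with no penalty and no prior bound on $u_0$. Finally, we determine the minimax rate. If the least squares loss at $u_0-h$ exceeds its minimum by at least a multiple of $h^{2q+1}$, and $r$ has H\"older smoothness $s\in[0,q]$ near $u_0$, the rate is $n^{-\rho}$ with
$\rho=\max\{1/(4q+1),\,2s/(4qs+q+s)\}$. The departure from linearity may change sign infinitely often. The penalized estimator can attain this rate when $s\le q/(4q+1)$, and otherwise no penalty allows it to do so. The new estimator attains it for all $(q,s)$, without knowing them, up to a power of $\log\log n$. Away from two boundary curves, that power is the exact price of adaptation.
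\end{abstract}

\section{Introduction}

A straight line often describes the relation between a response $Y$ and a covariate $X$ on only part of the range of $X$, and one then needs to know where that part begins. We study this question for the model $Y=r(X)+\varepsilon$, where the error is centred and independent of $X$. Segmented regression answers it by giving $r$ a parametric form on both sides of the change. \citet{BLRS} instead require only that $r$ be linear above a threshold $u_0$. They estimate $u_0$ by minimizing the mean squared residual of the line fitted above $u$, plus a penalty $\lambda_nf(u)$. Their main result, Theorem 3.1, states that this estimator is consistent if $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. It assumes that $\esp(X^2Y^2)<\infty$ and that $u_0$ lies below a known quantile of $X$, and it gives no rate.

Rates are known for the related problem of locating the point at which a function leaves a constant baseline. When the function stays above the baseline and leaves it through a cusp of known order $q$, \citet{MBS} obtain the rate $n^{-1/(2q+1)}$ and a limit law. \citet{VD} treat gradual changes in locally stationary processes, with rates governed by the growth of a cumulative sum measure. \citet{KLCW} allow very irregular signals, provided that they exceed the baseline by a positive gap. The closest recent work is \citet{HNS}, where the baseline is zero. For increasing departures of order $q$, they come close to the rate $(\log n/n)^{1/(2q+1)}$. Their method without a sign condition uses the integrated squared departure, and its rate is slightly slower than $n^{-1/(4q+2)}$ when this integral grows like $h^{2q+1}$.

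The model of \citet{BLRS} restricts neither the sign nor the shape of the departure, and their loss measures its integrated square. As far as we know, the best possible accuracy under a condition on this quantity has not been determined, even for a known baseline. This paper makes three contributions.

First, we characterize the vanishing penalties that make the penalized estimator consistent. No moment beyond the second is assumed. The characterization also corrects the original theorem, which fails as stated whenever $\esp(\varepsilon^4)=\infty$. Secondly, we give an estimator that is consistent on the whole model, with no penalty to select and no bound on $u_0$. Thirdly, we find the minimax rate in terms of the order $q$ of the loss and the smoothness $s$ of $r$. It equals $n^{-1/(4q+1)}$ up to $s=q/(4q+1)$ and then improves, reaching the cusp rate $n^{-1/(2q+1)}$ only at $s=q$. The new estimator adapts to both indices, whereas the penalized estimator gains nothing from smoothness.

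Several of our tools come from nonparametric testing. Chi-square statistics on blocks and lower bounds based on random signs are due to Ingster; see \citet{IS}. The iterated logarithm as the price of adaptive testing is due to \citet{Spok}. The change of regime has a counterpart, at smoothness $1/4$, in global tests of a parametric regression \citep{GL,BHL}. Our estimator combines tests over windows, as in \citet{DS}, and keeps the largest accepted sample, in the spirit of \citet{Lep}.

Section \ref{sec:model} presents the model and the two estimators. Section \ref{sec:asym} states the results, Section \ref{sec:ex} applies them to some examples, and Section \ref{sec:final} contains final comments. The proofs are in the Appendix.

\section{The threshold and its estimation}\label{sec:model}

\subsection{The model}

Let $X$ and $Y$ be square integrable and satisfy
\begin{equation}\label{eq:model}
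Y=r(X)+\varepsilon ,
\end{equation}
with $\varepsilon$ independent of $X$. The support of $X$ is an interval with endpoints $a<b$, possibly infinite. The threshold $u_0$ is the infimum of the points $u\in(a,b)$ such that $r(X)$ is almost surely a linear function of $X$ on $\{X>u\}$. We number the first six assumptions as in \citet{BLRS}.

\begin{itemize}
\item[\textbf{C1}] $\esp(X^2)<\infty$, $\esp(\varepsilon)=0$ and $\sigma^2=\esp(\varepsilon^2)<\infty$.
\item[\textbf{C2}] $X$ has a continuous distribution function $F_X$.
\item[\textbf{C3}] $u_0<b$.
\item[\textbf{C4}] $u_0>a$.
\end{itemize}

Under \textbf{C2} and \textbf{C3}, let $\alpha_0+\beta_0x$ be the line above $u_0$, and call $g(x)=r(x)-\alpha_0-\beta_0x$ the departure. Under \textbf{C4}, the definition of $u_0$ gives
\begin{equation}\label{eq:ident}
\prob\{g(X)\ne0,\ u_0-\delta<X\le u_0\}>0\qquad\text{for every }\delta>0 .
\end{equation}
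The loss of \citet{BLRS} is $\ell(u)=\min_{\alpha,\beta}\esp\{(Y-\alpha-\beta X)^2\mid X\ge u\}$. It equals $\sigma^2$ on $[u_0,b)$. The next lemma describes its growth below $u_0$.

\begin{lemma}\label{lem:loss}
Under \textbf{C1} to \textbf{C4}, there are constants $c,C>0$ such that, for all $u\le u_0$,
$$c\int_u^{u_0}g^2\,dF_X\le \ell(u)-\ell(u_0)\le C\int_u^{u_0}g^2\,dF_X .$$
\end{lemma}

\subsection{The estimators}\label{sec:est}

Consider $n\ge16$ independent copies of $(X,Y)$, and relabel them $(x_i,y_i)$ so that $x_1>\dots>x_n$. Put $\bx_i=(1,x_i)^\top$ and $\bM_k=\sum_{i\le k}\bx_i\bx_i^\top$. Let $R_k$ be the residual sum of squares of the least squares line through the first $k$ observations.

Fix $\eta_1\in(0,1)$, and let $x_{k_1}$ be the largest observation not exceeding the empirical $(1-\eta_1)$-quantile. Then $k_1$ is not random and $k_1/n\to\eta_1$. The \emph{penalized estimator} of \citet{BLRS} is $\widehat u_n=x_{\widehat k}$, where $\widehat k$ is any minimizer of
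\begin{equation}\label{eq:pl}
\pl(x_k)=R_k/k+\lambda_nf(x_k),\qquad k_1\le k\le n .
\end{equation}
As in their data analysis, the candidates are the sample points.

The second estimator is built in three steps. It uses a number $t\ge1$ and levels $t_{l,j}\in[t,\infty]$, indexed by the integers $0\le j\le l\le\log_2n$. Except in Theorem \ref{th:upper}(b), we take
\begin{equation}\label{eq:default}
t=t_{l,j}=t_n:=3\log\log n .
\end{equation}

\emph{Step 1: a pilot line and two scores.} Let $\tau=2+\sqrt t$ and
$$N=\min\{k\ge2:\ \tr(\bM_k^{-1}\bM_n)\le\tau\}.$$
Fit a line by least squares to the first $N$ observations, and let $e_1,\dots,e_n$ be the residuals of the whole sample from that line. Write $\Phi$ for the standard normal distribution function and $K(z)=\exp(-z^2/2)$. Set $V_i=W_i=0$ for $i\le N$ and, for $i>N$,
$$
V_i=\Phi(e_i)-\frac1N\sum_{k\le N}\Phi(e_k),\qquad
W_i=\frac1{N^2}\sum_{k,k'\le N}K(e_k-e_{k'})-\frac1N\sum_{k\le N}K(e_i-e_k).
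$$

\emph{Step 2: local statistics.} A \emph{window} is a subset of $\{1,\dots,n\}$ of the form $D=\{i2^l+1,\dots,(i+1)2^l\}$, with integers $i,l\ge0$. For $1\le j\le l$, split $D$ into consecutive blocks $B$ of size $2^j$. Define
$$
T_{D,0}=\sum_{i\in D}W_i,\qquad
T_{D,j}=2^{-j}\sum_{B}\ \sum_{i,i'\in B,\ i\ne i'}V_iV_{i'},\qquad
\chi_{l,j}=3\left\{(2^{l-j}t_{l,j})^{1/2}+t_{l,j}\right\},
$$
where the last definition also applies to $j=0$.

\emph{Step 3: the largest accepted sample.} A window $D$ is \emph{attached} to $k$ if $D\subset(k-5|D|,k]$. An index $k\in\{N,\dots,n\}$ is \emph{accepted} if $T_{D,j}\le\chi_{l,j}$ for every window $D$ attached to $k$ and every $0\le j\le l$, where $|D|=2^l$. The index $N$ is always accepted. The \emph{multiscale estimator} is $\widetilde u_n=x_{\widetilde k}$, where $\widetilde k$ is the largest accepted index.

\begin{remark}
The statistics with $j\ge1$ detect departures that keep their sign over a block. The statistic $T_{D,0}$ is a kernel contrast between two samples of residuals, of the kind used by \citet{Gretton}. It detects departures however fast they oscillate. Both scores are bounded, so higher moments of the errors play no role. Because we keep the largest accepted index, false rejections need to be controlled only at the true threshold, where $O(\log^2n)$ statistics are examined. This is why levels of order $\log\log n$ suffice.
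\end{remark}

\section{Asymptotic properties}\label{sec:asym}

The following assumptions concern only the penalized estimator.

\begin{itemize}
\item[\textbf{C5}] $u_0<\gamma=F_X^{-1}(1-\eta_1)$.
\item[\textbf{C6}] $f\ge0$ is non-decreasing on $\mathbb R$ and strictly increasing near $u_0$.
\item[\textbf{C7}] $|\varepsilon|$ is not almost surely constant.
\end{itemize}

We do not assume that $\esp(X^2Y^2)<\infty$. Define $H(z)=\esp\min(\varepsilon^4/z^2,1)$ for $z>0$, and $H(0)=\prob(\varepsilon\ne0)$.

\begin{theorem}\label{th:iff}
Assume \eqref{eq:model} and \textbf{C1} to \textbf{C7}. Let $\lambda_n\ge0$ be a non-random sequence tending to zero. Then
$$\widehat u_n\convprob u_0\qquad\text{if and only if}\qquad nH(n\lambda_n)\to0 .$$
\end{theorem}

The condition depends on neither $r$ nor the design. Taking $\lambda_n=0$ proves the inconsistency of the unpenalized estimator, which \citet{BLRS} observed in simulations.

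\begin{corollary}\label{cor:iff}
Under the assumptions of Theorem \ref{th:iff}, the following hold.
\begin{itemize}
\item[(a)] If $\esp(\varepsilon^4)<\infty$, then $\widehat u_n$ is consistent if and only if $\sqrt n\lambda_n\to\infty$.
\item[(b)] If $\prob(|\varepsilon|>z)\asymp z^{-\nu}$ as $z\to\infty$, with $2<\nu<4$, then $\widehat u_n$ is consistent if and only if $n^{1-2/\nu}\lambda_n\to\infty$.
\item[(c)] If $\esp(\varepsilon^4)=\infty$, there is a sequence $\lambda_n\to0$ with $\sqrt n\lambda_n\to\infty$ for which $\widehat u_n$ is inconsistent.
\end{itemize}
\end{corollary}

\begin{remark}
When $X$ and $r$ are bounded, \textbf{C1} implies $\esp(X^2Y^2)<\infty$. Part (c) therefore shows that Theorem 3.1 of \citet{BLRS} needs a fourth moment. The gap is in their Lemma A.2(c), where a root-$n$ bound is used for averages of $Y^2\ind_{\{X\ge u\}}$. The failure is not caused by restricting \eqref{eq:pl} to sample points: with probability bounded away from zero along a subsequence, our proof finds a candidate that beats every real $u$ near $u_0$.
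\end{remark}

The multiscale estimator needs none of \textbf{C4} to \textbf{C7}.

\begin{theorem}\label{th:cons}
Under \eqref{eq:model} and \textbf{C1} to \textbf{C3}, $\widetilde u_n\convprob u_0$. This includes the case $u_0=a$, in which the regression is linear throughout.
\end{theorem}

To state rates, we add a condition on the design.

\begin{itemize}
\item[\textbf{C8}] $X$ has support $[0,1]$, with a density bounded there between $p_->0$ and $p_+<\infty$.
\end{itemize}

Fix $c_0,L>0$ and $h_0\in(0,1/4]$. For $q>0$ and $0\le s\le q$, let $\cR(q,s)$ be the class of square integrable regression functions such that $u_0\in[1/4,3/4]$, $g=0$ on $(u_0,1]$,
\begin{equation}\label{eq:margin}
\int_{u_0-h}^{u_0}g^2(x)\,dx\ge c_0h^{2q+1}\qquad\text{for }0<h\le h_0,
\end{equation}
and, for $x,x'\in[u_0-h_0,1]$,
\begin{equation}\label{eq:holder}
|g(x)|\le L,\qquad |g^{(d)}(x)-g^{(d)}(x')|\le L|x-x'|^{s-d},\qquad d=\lceil s\rceil-1 .
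\end{equation}
When $s=0$, only the first bound in \eqref{eq:holder} is imposed, so $\cR(q,s)\subset\cR(q,0)$. Nothing further is required below $u_0-h_0$. By Lemma \ref{lem:loss}, condition \eqref{eq:margin} says that $\ell(u_0-h)-\ell(u_0)$ is at least a multiple of $h^{2q+1}$. The restriction $s\le q$ loses nothing, because \eqref{eq:holder} implies $|g(u_0-h)|\le Lh^s$. Put
\begin{equation}\label{eq:rho}
\rho=\rho(q,s)=\max\left\{\frac1{4q+1},\ \frac{2s}{4qs+q+s}\right\}.
\end{equation}

We begin with the rate of the penalized estimator.

\begin{theorem}\label{th:plrate}
Assume \eqref{eq:model}, \textbf{C1}, \textbf{C7}, \textbf{C8}, $\esp(\varepsilon^4)<\infty$ and $\gamma>3/4$. Let $q>0$.
\begin{itemize}
\item[(a)] Let $f(u)=u$ on $[0,1]$, $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. Then, uniformly over $\cR(q,0)$,
$$|\widehat u_n-u_0|=O_{\prob}\left\{\lambda_n^{1/(2q)}+(n\lambda_n^2)^{-1}\right\}.$$
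In particular, $\lambda_n=n^{-2q/(4q+1)}$ gives the rate $n^{-1/(4q+1)}$.
\item[(b)] Let $r\in\cR(q,0)$ satisfy $|g(u_0-h)|\le Lh^q$ for $0\le h\le h_0$. For every non-decreasing $f$, every $\lambda_n\ge0$, possibly data-dependent, and every $\delta_n=o(n^{-1/(4q+1)})$,
$$\prob(|\widehat u_n-u_0|\le\delta_n)\to0 .$$
\end{itemize}
\end{theorem}

Part (b) applies to $g(x)=\mathrm{const}\cdot(u_0-x)_+^q$, which belongs to every $\cR(q,s)$ if $L$ is large enough. The multiscale estimator does not share this limitation. Divide the indices into
$$\Theta_1=\Big\{0\le s\le\frac q{4q+1}\Big\},\qquad
\Theta_2=\Big\{\frac q{4q+1}<s<q\Big\},\qquad \Theta_3=\{s=q\},$$
always with $q>0$. The maximum in \eqref{eq:rho} is the first term on $\Theta_1$ and the second elsewhere. Define
$$\psi_n(q,s)=(t_n/n)^{\rho}\ \text{ on }\Theta_1\cup\Theta_3,\qquad
\psi_n(q,s)=(\sqrt{t_n}/n)^{\rho}\ \text{ on }\Theta_2 .$$

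\begin{theorem}\label{th:upper}
Assume \eqref{eq:model}, \textbf{C1} and \textbf{C8}.
\begin{itemize}
\item[(a)] Use the levels \eqref{eq:default}. For every compact set $\cK$ contained in one of $\Theta_1,\Theta_2,\Theta_3$, there is a constant $C$ such that
$$\sup_{(q,s)\in\cK}\ \sup_{r\in\cR(q,s)}\prob\{|\widetilde u_n-u_0|>C\psi_n(q,s)\}\to0 .$$
\item[(b)] For every $(q,s)$ and $\eta>0$, there are non-random $t$ and $t_{l,j}$ and a constant $C$ such that
$$\limsup_{n\to\infty}\ \sup_{r\in\cR(q,s)}\prob(|\widetilde u_n-u_0|>Cn^{-\rho})\le\eta .$$
\end{itemize}
\end{theorem}

The next theorem gives matching lower bounds. The infima are over all estimators $\overline u_n$.

\begin{theorem}\label{th:lower}
Assume \eqref{eq:model}, \textbf{C8} and $\varepsilon\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. Let $L\ge L_0$, where $L_0$ depends only on $c_0$ and the largest value of $q$ considered.
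\begin{itemize}
\item[(a)] For every $(q,s)$, there is $c>0$ such that
$$\liminf_{n\to\infty}\ \inf_{\overline u_n}\ \sup_{r\in\cR(q,s)}\prob(|\overline u_n-u_0|>cn^{-\rho})\ge1/3 .$$
\item[(b)] Let $\cK$ be a compact connected subset of $\{0\le s<q/(4q+1)\}$ or of $\Theta_2$. Suppose that $\rho$ is not constant on $\cK$ and that $\max_{\cK}s\le\min_{\cK}q$. Then there is $c>0$ such that
$$\liminf_{n\to\infty}\ \inf_{\overline u_n}\ \sup_{(q,s)\in\cK}\ \sup_{r\in\cR(q,s)}\prob\{|\overline u_n-u_0|>c\,\psi_n(q,s)\}\ge1/2 .$$
\end{itemize}
Both bounds hold even if $\alpha_0$, $\beta_0$, $\sigma$ and $F_X$ are known.
\end{theorem}

Thus $n^{-\rho}$ is the minimax rate on $\cR(q,s)$ for every $q>0$ and $0\le s\le q$. On the sets in part (b), $\psi_n$ is the optimal adaptive rate, including the power of $\log\log n$. By Theorem \ref{th:plrate}, the penalized estimator can be tuned to attain the minimax rate exactly when $(q,s)\in\Theta_1$.

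\section{Some examples}\label{sec:ex}

The simulations of \citet{BLRS} use a uniform design, normal errors and $\lambda_n=cn^{-0.4}$. If the errors are changed to Student's $t$ with three degrees of freedom, all their assumptions still hold. However, Corollary \ref{cor:iff}(b) requires $n^{1/3}\lambda_n\to\infty$, so $\widehat u_n$ is inconsistent for every $c$. Theorems \ref{th:cons} and \ref{th:upper} apply to these errors without change.

In the same simulations, the regression function meets the line either at a kink or with a jump in the second derivative. These are the first two rows of the table below, where $z=u_0-x>0$. In the third row, the departure changes sign infinitely often. The column for $\widehat u_n$ gives the best rate over all penalties under normal errors, by Theorem \ref{th:plrate}. The last column is the bound of Theorem \ref{th:upper}(a).

\begin{center}
\renewcommand{\arraystretch}{1.3}
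\begin{tabular}{lccc}
\hline
Departure near $u_0$ & $(q,s)$ & $\widehat u_n$ & $\widetilde u_n$\\
\hline
$z$ & $(1,1)$ & $n^{-1/5}$ & $(\log\log n/n)^{1/3}$\\
$z^2$ & $(2,2)$ & $n^{-1/9}$ & $(\log\log n/n)^{1/5}$\\
$z^2\sin(1/z)$ & $(2,1)$ & $n^{-1/9}$ & $(\sqrt{\log\log n}/n)^{2/11}$\\
\hline
\end{tabular}
\end{center}

\section{Final comments}\label{sec:final}

The penalized estimator sees a departure only through the increase in residual variance that it causes. Its noise is therefore the random walk of the squared errors, which explains both Theorem \ref{th:iff} and the rate $n^{-1/(4q+1)}$. For very rough departures, no estimator has a better rate. Once $s>q/(4q+1)$, neighbouring residuals tend to share their sign, and the block statistics use this information.

Some questions remain. On the curves $s=q/(4q+1)$ and $s=q$ we obtain the minimax rate, but we do not claim that the iterated logarithm in $\psi_n$ is necessary there. The score $W_i$ relies on the independence of $X$ and $\varepsilon$, so heteroscedastic models are not covered. Finally, our results are asymptotic and we have made no numerical study. The constants in $\chi_{l,j}$ and the unit scale in $\Phi$ and $K$ were chosen to simplify the proofs, and would need calibration in small samples.

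\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix: Proofs}

Write $g_i=g(x_i)$, $\varepsilon_i=y_i-r(x_i)$ and $k_0=\#\{i:x_i>u_0\}$. The relabelled errors are i.i.d.\ and independent of the design, and $g_i=0$ almost surely for $i\le k_0$. Let
$$S_k=\sum_{i\le k}\varepsilon_i^2,\qquad G_k=\sum_{i\le k}g_i^2,\qquad \Gamma_D^2=\sum_{i\in D}g_i^2 .$$
The positive constants $c$ and $C$ may change from line to line. In statements about $\cR(q,s)$, they depend on neither $r$ nor $n$, and they are uniform over the compact set of indices considered.

\subsection{Proof of Lemma \ref{lem:loss}}

The second moment matrix of $(1,X)^\top\ind_{\{X>u_0\}}$ is positive definite. It therefore dominates $c$ times that of $(1,X)^\top$, for some $c\in(0,1)$. Work in $L^2$ of $F_X$ restricted to $[u,\infty)$. A linear function of unit norm has squared norm at most $1-c$ on $[u,u_0]$. Since $g$ vanishes above $u_0$, the Cauchy--Schwarz inequality shows that its projection on the linear functions has squared norm at most $(1-c)\|g\|^2$. The squared distance from $g$ to these functions is $\{\ell(u)-\sigma^2\}\prob(X\ge u)$, which thus lies between $c\|g\|^2$ and $\|g\|^2$. Finally, $0<\prob(X>u_0)\le\prob(X\ge u)\le1$. \qed

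\subsection{Some preliminary results}

Let $\xi_1,\xi_2,\dots$ be independent and centred. The inequality of \citet{HR} states that, for $0<z_1\le z_2\le\cdots$,
\begin{equation}\label{eq:HR}
\prob\Big(\Big|\sum_{i\le k}\xi_i\Big|\ge z_k\text{ for some }k\Big)\le\sum_i\esp(\xi_i^2)/z_i^2 .
\end{equation}
Suppose now that each $\xi_i$ takes values in an interval of length one. Let $\bA$ be symmetric, with zero diagonal, operator norm at most one and $\tr(\bA^2)\le M$. Then, for every vector $\mathbf h$ and every $y>0$,
\begin{equation}\label{eq:HW}
\prob\big(|\mathbf h^\top\bxi|>\|\mathbf h\|\sqrt{y/2}\big)\le2e^{-y},\qquad
\prob\big(|\bxi^\top\bA\bxi|>2\sqrt{My}+2y\big)\le2e^{-y}.
\end{equation}
The first bound is Hoeffding's inequality. The second is the Hanson--Wright inequality, and we check its constants. Decoupling \citep[Theorem 6.1.1]{Ver} gives $\esp\exp(\theta\bxi^\top\bA\bxi)\le\esp\exp(4\theta\bxi^\top\bA\bxi')$, where $\bxi'$ is an independent copy of $\bxi$. By Hoeffding's lemma, the right side does not decrease when $\bxi$ and $\bxi'$ are replaced in turn by independent $\mathcal N(0,\mathbf I/4)$ vectors. It then equals $\det(\mathbf I-\theta^2\bA^2)^{-1/2}$, which is at most $\exp(\theta^2M)$ for $|\theta|\le1/2$. Markov's inequality with $|\theta|=\min(1/2,\sqrt{y/M})$ gives the bound.

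The first lemma reduces the residual sums of squares to $S_k$ and $G_k$, using second moments only.

\begin{lemma}\label{lem:rss}
Assume \textbf{C1} to \textbf{C5}. There are $c>0$ and non-negative variables $\Omega_n=O_\prob(1)$ such that, with probability tending to one, $k_1\le k_0$ and
$$cG_k-\Omega_n\le R_k-S_k\le2G_k+\Omega_n\qquad\text{for all }k_1\le k\le n .$$
Moreover, $R_k\le S_k$ for $k\le k_0$. Under \textbf{C8} with $\gamma>3/4$, these statements hold uniformly over all $r$ with $u_0\le3/4$.
\end{lemma}

\begin{proof}
The matrices $\bM_{k_1}/n$ and $\bM_n/n$ have positive definite limits in probability, and $k_0/n\convprob\prob(X>u_0)>\eta_1$. Hence, for some $c_1\in(0,1)$, with probability tending to one $k_1\le k_0$ and $\bM_{k_1}-c_1\bM_n$ is positive semidefinite. We work on this event, which depends only on the design.

Let $P_k$ be the projection on the linear functions of $(x_1,\dots,x_k)$, and regard $g$ and $\varepsilon$ as vectors in $\mathbb R^k$. As in the proof of Lemma \ref{lem:loss}, $\|P_kg\|^2\le(1-c_1)G_k$. Also,
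$$\|P_k\varepsilon\|^2\le\Omega':=c_1^{-1}\max_{k'\le n}\Big\|\bM_n^{-1/2}\sum_{i\le k'}\bx_i\varepsilon_i\Big\|^2,$$
and $\esp(\Omega')\le8\sigma^2/c_1$ by Doob's inequality, applied given the design. Put $\theta=c_1^2/4$ and $\Omega''=\max_k(|\sum_{i\le k}g_i\varepsilon_i|-\theta G_k)_+$. By \eqref{eq:HR},
$$\prob(\Omega''>z\mid x_1,\dots,x_n)\le\sigma^2\sum_k\frac{G_k-G_{k-1}}{(z+\theta G_k)^2}\le\frac{\sigma^2}{\theta z}.$$
Now $R_k-S_k=G_k+2\sum_{i\le k}g_i\varepsilon_i-\|P_k(g+\varepsilon)\|^2$, and
$$\|P_k(g+\varepsilon)\|^2\le(1+c_1)(1-c_1)G_k+(1+c_1^{-1})\Omega'.$$
The claims follow with $c=c_1^2/2$ and $\Omega_n=2\Omega''+(1+c_1^{-1})\Omega'$. None of the tail bounds involves $r$, which gives the uniformity.
\end{proof}

We turn to the local statistics. With $\varepsilon'$ an independent copy of $\varepsilon$, let
$$v(z)=\esp\Phi(\varepsilon+z)-\esp\Phi(\varepsilon),\qquad
w(z)=\esp K(\varepsilon-\varepsilon')-\esp K(\varepsilon-\varepsilon'+z).$$
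The derivative of $v$ is continuous, positive and at most one. Thus $v(z)$ has the sign of $z$, and
\begin{equation}\label{eq:v}
|v(z)|\le|z|\ \text{ for all }z,\qquad |v(z)|\ge c|z|\ \text{ for }|z|\le L .
\end{equation}
Let $\varphi$ be the characteristic function of $\varepsilon$, and choose $y_0>0$ such that $|\varphi|^2\ge1/2$ on $[0,y_0]$. Since $K(z)=\int\cos(yz)\,d\Phi(y)$,
\begin{equation}\label{eq:w}
w(z)=\int|\varphi(y)|^2\{1-\cos(yz)\}\,d\Phi(y)\ge c\int_0^{y_0}\{1-\cos(yz)\}\,dy\ge c\min(z^2,1).
\end{equation}
Let $\mu_{D,j}$ be the value of $T_{D,j}$ when each $V_i$ is replaced by $v(g_i)$ and each $W_i$ by $w(g_i)$.

\begin{lemma}\label{lem:conc}
Assume \textbf{C1} to \textbf{C3}. Let $\cG_n$ be the event that $N\le k_0$ and
\begin{equation}\label{eq:conc}
|T_{D,j}-\mu_{D,j}|\le\chi_{l,j}+2\Gamma_D\sqrt{t_{l,j}}\,\ind_{\{j\ge1\}}
\end{equation}
for all windows $D\subset(k_0-5|D|,k_0+2|D|]$ and all $j\le l=\log_2|D|$ with $t_{l,j}<\infty$. Then, with $C$ depending only on $\sigma$,
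$$\prob(\cG_n^c)\le\prob(N>k_0)+C\tau/t+28\sum_{l,j}e^{-t_{l,j}} .$$
\end{lemma}

\begin{proof}
Both $N$ and $k_0$ are functions of the design. We condition throughout on a design with $N\le k_0$. Then $e_i=\varepsilon_i+g_i-\delta_i$, where $\delta_i=\bx_i^\top\bM_N^{-1}\sum_{k\le N}\bx_k\varepsilon_k$. We have
\begin{equation}\label{eq:pilot}
\esp\sum_{i\le n}\delta_i^2=\sigma^2\tr(\bM_N^{-1}\bM_n)\le\sigma^2\tau,\qquad
\esp\sum_{i\le N}\delta_i^2=2\sigma^2,\qquad \frac nN\le\tau,
\end{equation}
the last because $\bx_i^\top\bM_N^{-1}\bx_i\ge1/N$ for every $i$.

Let $\cF$ be generated by $\varepsilon_1,\dots,\varepsilon_N$. Given $\cF$, the pairs $(V_i,W_i)$ are independent, and each coordinate lies in an interval of length one. Write
$$\esp(V_i\mid\cF)=v(g_i)+\Delta_i,\qquad \esp(W_i\mid\cF)=w(g_i)+\Delta_i' .$$
Both remainders vanish for $i\le N$. Let $i>N$. Since $\Phi$ and $K$ are $1$-Lipschitz, setting all the $\delta$'s to zero changes these conditional means by at most $|\delta_i|+3N^{-1}\sum_{k\le N}|\delta_k|$. After that change, their random parts are averages of $N$ bounded i.i.d.\ variables and the bounded $V$-statistic $N^{-2}\sum K(\varepsilon_k-\varepsilon_{k'})$. Their mean squared distances from $v(g_i)$ and $w(g_i)$ are then at most $C/N$. By \eqref{eq:pilot}, $\esp\sum_i(\Delta_i^2+\Delta_i'^2)\le C\tau$. Hence, outside an $\cF$-event of probability $C\tau/t$,
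$$\sum_i(\Delta_i^2+\Delta_i'^2)\le t/16 .$$

Condition on $\cF$, assume this inequality, and write $y=t_{l,j}\ge t$. For $j=0$, the Cauchy--Schwarz inequality and \eqref{eq:HW} give
$|T_{D,0}-\mu_{D,0}|\le\sqrt{2^ly}/4+\sqrt{2^ly/2}$, with probability at least $1-2e^{-y}$.

For $j\ge1$, write $(V_i)_{i\in D}=\bv+\bD+\bxi$, where $\bv=(v(g_i))_{i\in D}$, $\bD=(\Delta_i)_{i\in D}$ and $\bxi$ is centred. Then $\|\bv\|\le\Gamma_D$ and $\|\bD\|\le\sqrt y/4$. The matrix $\bA$ of the quadratic form $T_{D,j}$ is the block averaging projection minus $2^{-j}\mathbf I$. It satisfies the conditions of \eqref{eq:HW} with $M=2^{l-j}$. With probability at least $1-4e^{-y}$,
\begin{align*}
|T_{D,j}-\mu_{D,j}|&=|2\bv^\top\bA\bD+\bD^\top\bA\bD+2(\bv+\bD)^\top\bA\bxi+\bxi^\top\bA\bxi|\\
&\le\Gamma_D\sqrt y/2+y/16+\sqrt{2y}\,(\Gamma_D+\sqrt y/4)+2\sqrt{2^{l-j}y}+2y .
\end{align*}
In both cases \eqref{eq:conc} follows. At most seven windows of each length are involved, and a union bound completes the proof.
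\end{proof}

Under \textbf{C8}, put $x_0=1$ and $x_{n+1}=0$. Let $\cE_n$ be the event that
\begin{equation}\label{eq:spacing}
\frac m{2p_+n}\le x_i-x_{i+m}\le\frac{2m}{p_-n}\qquad\text{whenever }m\ge\log^2n,\ \ 0\le i\le n+1-m .
\end{equation}
For $m\le n$, $F_X(x_i)-F_X(x_{i+m})$ is distributed as the $m$th uniform order statistic. By the binomial Chernoff bounds, it falls outside $[m/(2n),2m/n]$ with probability at most $2e^{-cm}$. Thus $\prob(\cE_n)\to1$. Since $x_{k_0+1}\le u_0<x_{k_0}$, on $\cE_n$ we have
\begin{equation}\label{eq:rank}
n|x_k-u_0|\le C(|k-k_0|+\log^2n),\qquad |k-k_0|\le C(n|x_k-u_0|+\log^2n).
\end{equation}

\begin{lemma}\label{lem:energy}
Assume \textbf{C8}, and let $r\in\cR(q,0)$ and $n^{-1}\log^2n\le h_*\le1$. Outside an event of probability at most $\prob(\cE_n^c)+C/(nh_*^{2q+1})$,
$$\sum_{i=k_0+1}^{k_0+m}\min(g_i^2,1)\ge cn(m/n)^{2q+1}\qquad\text{for all }nh_*\le m\le n-k_0 .$$
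\end{lemma}

\begin{proof}
For $h\in\{h_*,2h_*,4h_*,\dots\}$ with $h\le1$, let $U_h$ be the sum of $\min(g_i^2,1)$ over the observations in $I_h=(u_0-h_0h/(2p_+),u_0]$. In the original labelling, it is a sum of i.i.d.\ variables in $[0,1]$, so its variance is at most its mean. By \eqref{eq:margin} and the bound $|g|\le L$, that mean is at least $cnh^{2q+1}$. Chebyshev's inequality and a geometric sum show that every $U_h$ exceeds half its mean, outside an event of probability $C/(nh_*^{2q+1})$. Given $m$, choose $h$ with $h\le m/n<2h$. On $\cE_n$, all observations in $I_h$ have indices in $(k_0,k_0+m]$.
\end{proof}

The last lemma says that block means retain a fixed share of the squared norm of a smooth function, even when $s>1$. For regular partitions this idea goes back to Ingster; see \citet{IS} and \citet{APS}. We prove the version needed for blocks of order statistics.

\begin{lemma}\label{lem:smooth}
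Assume \textbf{C1} and \textbf{C8}, and let $r\in\cR(q,s)$ with $s>0$. There is a constant power of two $Q\ge2$ such that the following holds on $\cE_n$ for large $n$. If $D$ is a window with $x_i\ge u_0-h_0$ for all $i\in D$, and $m=2^j$ satisfies $\log^2n\le m\le|D|/Q$, then
$$\mu_{D,j}\ge c\,\Gamma_D^2-C|D|(m/n)^{2s}.$$
\end{lemma}

\begin{proof}
Split $D$ into groups of $Q$ consecutive blocks of size $m$, and fix one group. Let $I$ be the smallest interval containing its design points. Let $z=\max_I|g|=|g(x^*)|$ with $x^*\in I$, and put $\omega=L|I|^s$. By \eqref{eq:spacing},
$$Qm/(4p_+n)\le|I|\le2Qm/(p_-n),$$
and some block $B$ of the group has all its design points within $2m/(p_-n)$ of $x^*$.

The Taylor polynomial of $g$ at $x^*$, of degree $d=\lceil s\rceil-1$, differs from $g$ by at most $\omega$ on $I$. Markov's inequality for polynomials bounds its derivative on $I$ by $2d^2(z+\omega)/|I|$. Taking $Q\ge128d^2p_+/p_-$, we obtain
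$$|g_i-g(x^*)|\le\omega+(z+\omega)/8\qquad\text{for }i\in B .$$
If $z\ge4\omega$, the right side is at most $z/2$. The $g_i$ with $i\in B$ then share their sign and have modulus at least $z/2$. By \eqref{eq:v}, $B$ contributes at least $c(m-1)z^2$ to $\mu_{D,j}$. In any case, every block contributes
$m^{-1}[\{\sum v(g_i)\}^2-\sum v(g_i)^2]\ge-z^2$.

For large $n$, the group therefore contributes at least $cmz^2$ if $z\ge4\omega$, and at least $-Qz^2$ otherwise. In both cases it contributes at least $cmz^2-Cm\omega^2$. The sum of $g_i^2$ over the group is at most $Qmz^2$, and $\omega\le C(m/n)^s$. Summing over the groups gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{th:iff}, Corollary \ref{cor:iff} and Theorem \ref{th:plrate}}

\begin{proof}[Proof of Theorem \ref{th:iff}]
The function $H$ is continuous, positive and non-increasing, and it tends to zero at infinity. For a truncation level $z_n>0$, put
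$$\sigma_n^2=\esp\min(\varepsilon^2,z_n),\qquad
\zeta_i=\frac{\min(\varepsilon_i^2,z_n)-\sigma_n^2}{z_n},\qquad Z_k=\sum_{i\le k}\zeta_i .$$
Both $\prob(\varepsilon^2>z_n)$ and $\esp(\zeta_i^2)$ are at most $H(z_n)$.

\emph{Sufficiency.} Take $z_n=n\lambda_n$. As $nH(z_n)\to0$, we have $z_n\to\infty$. With probability tending to one no $\varepsilon_i^2$ exceeds $z_n$, and $\max_k|Z_k|\convprob0$ by \eqref{eq:HR}. Hence $S_k/k=\sigma_n^2+o_\prob(\lambda_n)$ uniformly in $k\ge k_1$. Also $\Omega_n/k_1=o_\prob(\lambda_n)$. Lemma \ref{lem:rss} and the inequality $\pl(\widehat u_n)\le\pl(x_{k_0})$ now give
\begin{equation}\label{eq:basic}
cG_{\widehat k}/n+\lambda_nf(\widehat u_n)\le\lambda_nf(x_{k_0})+o_\prob(\lambda_n).
\end{equation}
Fix $\delta>0$. Since $x_{k_0}\convprob u_0$, \eqref{eq:basic} implies $f(\widehat u_n)\le f(u_0+\delta/2)+o_\prob(1)$. For small $\delta$, \textbf{C6} then gives $\prob(\widehat u_n\ge u_0+\delta)\to0$. Since $f\ge0$, \eqref{eq:basic} also implies $G_{\widehat k}/n\convprob0$. On $\{\widehat u_n\le u_0-\delta\}$, however, $G_{\widehat k}/n\ge n^{-1}\sum_ig_i^2\ind_{\{x_i>u_0-\delta\}}$, which has a positive limit by \eqref{eq:ident}. So $\prob(\widehat u_n\le u_0-\delta)\to0$.

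\emph{Necessity.} Suppose that $nH(n\lambda_n)\ge\kappa$ along a subsequence, where $0<\kappa\le1/4$. We work along it. Choose $z_n\ge n\lambda_n$ with $nH(z_n)=\kappa$, so that $z_n\to\infty$. By monotone convergence and \textbf{C7},
$$n\esp(\zeta_1^2)=\kappa\left\{1-\frac{\sigma_n^4}{\esp\min(\varepsilon^4,z_n^2)}\right\}\to\kappa\left\{1-\frac{\sigma^4}{\esp(\varepsilon^4)}\right\}>0,$$
where $1/\infty=0$. Fix $\eta_2$ with $\eta_1<\eta_2<\prob(X>u_0)$. Let $k_2=\lfloor\eta_2n\rfloor$ and $U=Z_{k_2}-Z_{k_1}$. Then $\var(U)\to v_0>0$.

We claim that
\begin{equation}\label{eq:anti}
\liminf\prob(U>A)>0\qquad\text{for every }A>0 .
\end{equation}
Indeed, $-\sigma^2/z_n\le\zeta_i\le1$. Fix $\theta>0$. The inequality $e^y\ge1+y+y^2/3$, valid for $y\ge-1$, gives $\liminf\esp e^{\theta U}\ge\exp(\theta^2v_0/3)$. The inequality $e^{2\theta\zeta}\le1+2\theta\zeta+e^{2\theta}\zeta^2$, valid for $|\zeta|\le1$, gives $\esp e^{2\theta U}\le\exp(\kappa e^{2\theta})$. Choose $\theta$ with $\exp(\theta^2v_0/3)>4e^{\theta A}$. For large $n$, the Paley--Zygmund inequality yields
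$$\prob(U>A)\ge\prob\big(e^{\theta U}>\tfrac12\esp e^{\theta U}\big)\ge\tfrac14\exp(-\kappa e^{2\theta}),$$
which proves \eqref{eq:anti}.

Take $A>3+2/\eta_1+f(\gamma+1)$, and consider the independent events
$$\Big\{\max_{i\le k_1}\varepsilon_i^2\le z_n,\ |Z_{k_1}|\le1\Big\},\qquad\{U>A\},\qquad
\Big\{\max_{k\ge k_2}|Z_k-Z_{k_2}|\le1\Big\}.$$
By \eqref{eq:HR}, the first and the third have probabilities at least $1-2\kappa$ and $1-\kappa$. Their joint probability with the second is therefore bounded away from zero. With probability tending to one, we also have $\Omega_n\le z_n$, $x_{k_1}\le\gamma+1$ and the conclusions of Lemma \ref{lem:rss}. When all these events occur and $n$ is large,
$$\pl(x_{k_1})\le\sigma_n^2+\frac{z_n}{k_1}+\lambda_nf(\gamma+1)<\sigma_n^2+\frac{(A-3)z_n}n .$$
On the other hand, $S_k\ge k\sigma_n^2+z_nZ_k$, so for every $k\ge k_2$,
$$\frac{R_k}k\ge\sigma_n^2+\frac{(A-2)z_n-\Omega_n}k\ge\sigma_n^2+\frac{(A-3)z_n}n .$$
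As $f\ge0$, this forces $\widehat u_n>x_{k_2}$. Since $x_{k_2}\convprob F_X^{-1}(1-\eta_2)>u_0$, the estimator is inconsistent.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
The condition $nH(n\lambda_n)\to0$ forces $n\lambda_n\to\infty$. Part (a) follows because $z^2H(z)\to\esp(\varepsilon^4)$ as $z\to\infty$. Part (b) follows from $H(z)=z^{-2}\int_0^z2y\,\prob(\varepsilon^2>y)\,dy\asymp z^{-\nu/2}$. For (c), choose $z_n$ with $nH(z_n)=1$ for large $n$, and let $\lambda_n=z_n/n$. Then $z_n\to\infty$ and $n\lambda_n^2=\esp\min(\varepsilon^4,z_n^2)\to\infty$. Moreover, $\lambda_n=\esp\min(\varepsilon^4/z_n,z_n)\to0$, since the integrand is dominated by $\varepsilon^2$. Theorem \ref{th:iff} gives the inconsistency.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:plrate}]
Let $\Sigma_k=S_k-k\sigma^2$. This is a centred random walk, independent of $k_0$, whose steps have finite positive variance. We work on $\cE_n$ and on the event of Lemma \ref{lem:rss}.

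(a) Put $h_*=\lambda_n^{1/(2q)}+(n\lambda_n^2)^{-1}$. Then $h_*\to0$ and $h_*\ge n^{-1/(4q+1)}$, so the conclusion of Lemma \ref{lem:energy} holds with probability tending to one. By Lemma \ref{lem:rss},
$$k\{\pl(x_k)-\pl(x_{k_0})\}\ge cG_k+k\lambda_n(x_k-x_{k_0})+(\Sigma_k-\Sigma_{k_0})-\frac{k-k_0}{k_0}\Sigma_{k_0}-\Omega_n .$$
Consider the indices $k\ge k_1$ with $m=|k-k_0|\ge Anh_*$, where $A\ge1$. For them $m\ge A/\lambda_n^2$. Fix $\theta>0$. By \eqref{eq:HR}, $|\Sigma_k-\Sigma_{k_0}|\le\theta\lambda_nm$ for all these indices, outside an event of probability $C/(\theta^2A)$. Further, $\Sigma_{k_0}/k_0=O_\prob(n^{-1/2})=o_\prob(\lambda_n)$ and $\Omega_n/(\lambda_nm)\le\lambda_n\Omega_n=o_\prob(1)$. With probability at least $1-C/(\theta^2A)-o(1)$, the right side is therefore at least
$$cG_k+k\lambda_n(x_k-x_{k_0})-3\theta\lambda_nm .$$
If $k<k_0$, \eqref{eq:spacing} bounds this below by $(c-3\theta)\lambda_nm$, which is positive for a small fixed $\theta$. If $k>k_0$, Lemma \ref{lem:energy} gives $G_k\ge cm(m/n)^{2q}\ge cA^{2q}\lambda_nm$, and the other terms total at least $-C\lambda_nm$. The expression is then positive for large $A$. Hence $|\widehat k-k_0|<Anh_*$, and \eqref{eq:rank} gives the rate. All the bounds are uniform in $r$.

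(b) By \eqref{eq:rank}, $|x_k-u_0|\le\delta_n$ implies $|k-k_0|\le m_n$, for some positive integers $m_n=o(n^{4q/(4q+1)})$. Choose integers $m_n'$ with $m_n=o(m_n')$ and $m_n'=o(n^{4q/(4q+1)})$. Uniformly over $|k-k_0|\le m_n'$,
$$G_k\le Cm_n'\Big(\frac{m_n'+\log^2n}n\Big)^{2q}=o(\sqrt{m_n'}),\qquad
\Big(\frac{k_0}k-1\Big)\Sigma_k=O_\prob\Big(\frac{m_n'}{\sqrt n}\Big)=o_\prob(\sqrt{m_n'}).$$
Lemma \ref{lem:rss} thus gives, uniformly over the same range,
$$L_k:=\frac{k_0(R_k/k-\sigma^2)-\Sigma_{k_0}}{\sqrt{m_n'}}=\frac{\Sigma_k-\Sigma_{k_0}}{\sqrt{m_n'}}+o_\prob(1).$$
By \eqref{eq:HR}, $\max_{|k-k_0|\le m_n}|L_k|\convprob0$. By Donsker's theorem, $\min_{0\le k-k_0\le m_n'}L_k$ converges in law to the minimum over $[0,1]$ of a non-degenerate Brownian motion, which is almost surely negative. So, with probability tending to one, some $k'>k_0+m_n$ satisfies $R_{k'}/k'<R_k/k$ for all $|k-k_0|\le m_n$. Its penalty is no larger than theirs, whatever the value of $\lambda_n\ge0$. Hence $|\widehat k-k_0|>m_n$.
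\end{proof}

\subsection{Proof of Theorems \ref{th:cons} and \ref{th:upper}}

Both proofs use the following observation. Consider only the integers $l\ge0$ with $2^{l+1}\le n-k_0$. The indices in $(k_0,k_0+2^l]$ are covered by one or two windows of length $2^l$, contained in $(k_0-2^l,k_0+2^{l+1}]$. Let $D_l$ be the one with the larger sum of $\min(g_i^2,1)$. By \eqref{eq:w},
\begin{equation}\label{eq:Dl}
\min(\mu_{D_l,0},\Gamma_{D_l}^2)\ge c\sum_{i=k_0+1}^{k_0+2^l}\min(g_i^2,1).
\end{equation}
The window $D_l$ is attached to every $k$ with $2^{l+1}\le k-k_0<2^{l+2}$. Call $l$ \emph{effective} if, for some $j$ with $t_{l,j}<\infty$,
\begin{equation}\label{eq:eff}
\mu_{D_l,j}>2\chi_{l,j}+2\Gamma_{D_l}\sqrt{t_{l,j}}\,\ind_{\{j\ge1\}} .
\end{equation}
On $\cG_n$, if $l$ is effective then none of those $k$ is accepted. The index $k_0$ is accepted on $\cG_n$, because $\mu_{D,j}=\Gamma_D=0$ for every window attached to it. Therefore, on $\cG_n$ and for any $y\ge1$,
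\begin{equation}\label{eq:key}
\text{if every $l$ with $2^l\ge y$ is effective, then }\ k_0\le\widetilde k\le k_0+4y .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:cons}]
Under \textbf{C1} to \textbf{C3}, $\tr(\bM_{k_0}^{-1}\bM_n)$ has a finite limit in probability. As $\tau\to\infty$, we get $\prob(N>k_0)\to0$. Moreover, $\tau/t_n\to0$ and $\sum_{l,j}e^{-t_n}\le(1+\log_2n)^2/\log^3n\to0$. Lemma \ref{lem:conc} gives $\prob(\cG_n)\to1$.

If $u_0=a$, then $k_0=n$, and on $\cG_n$ the estimator is the sample minimum, which tends to $a$. Suppose that $u_0>a$. Fix $\eta>0$, and choose $\delta>0$ with $\prob(u_0-\delta<X\le u_0)<\eta$. By the law of large numbers, \eqref{eq:ident} and \eqref{eq:Dl}, there is $c_\eta>0$ such that, with probability tending to one, $\mu_{D_l,0}\ge c_\eta n$ whenever $2^l\ge\eta n$. All these $l$ are effective, since $\max_l\chi_{l,0}=o(n)$. As $\eta$ is arbitrary, \eqref{eq:key} gives $(\widetilde k-k_0)/n\convprob0$. By the Glivenko--Cantelli theorem, $F_X(\widetilde u_n)\convprob F_X(u_0)$. The result follows because $F_X$ is strictly increasing on $(a,b)$.
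\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $k'=\#\{i:x_i>3/4\}\le k_0$. The variable $\tr(\bM_{k'}^{-1}\bM_n)$ has a finite limit $\tau_0$ that does not involve $r$. Hence $\prob(N>k_0)\to0$ uniformly in $r$, provided that eventually $\tau\ge\tau_0+1$.

We work on $\cG_n\cap\cE_n$ and on the event of Lemma \ref{lem:energy}, for a value $h_*\ge n^{-\rho}$ chosen below. Let $h=2^l/n\ge h_*$. By \eqref{eq:Dl},
\begin{equation}\label{eq:signal}
\min(\mu_{D_l,0},\Gamma_{D_l}^2)\ge cnh^{2q+1}.
\end{equation}
We give two sufficient conditions for $l$ to be effective. Since $\chi_{l,0}=3(\sqrt{nht_{l,0}}+t_{l,0})$ and $h\le1$, inequality \eqref{eq:eff} holds with $j=0$ if
\begin{equation}\label{eq:cond1}
nh^{4q+1}\ge Ct_{l,0}.
\end{equation}

Suppose next that $(q,s)\in\Theta_2\cup\Theta_3$, so that $2/\rho=4q+1+q/s$ and $\rho q/s<1$. By \eqref{eq:rank}, there is a constant $h_1>0$ such that, for $h\le h_1$ and large $n$, the design points of $D_l$ lie above $u_0-h_0$. Let $m=2^{j(l)}$ be the largest power of two not exceeding $\theta nh^{q/s}$, where $\theta\le1/Q$ is a small constant. Then $m\le|D_l|/Q$, because $q\ge s$. Also $m\ge\theta n^{1-\rho q/s}/2\ge\log^2n$ for large $n$. For $h\le h_1$, Lemma \ref{lem:smooth} and \eqref{eq:signal} give
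$$\mu_{D_l,j(l)}\ge c\Gamma_{D_l}^2-C\theta^{2s}nh^{2q+1}\ge(c/2)\Gamma_{D_l}^2,$$
once $\theta$ is small enough. The number of blocks satisfies $2^{l-j(l)}\le Ch^{1-q/s}$. Thus \eqref{eq:eff} holds with $j=j(l)$ when $\Gamma_{D_l}^2$ exceeds large multiples of both $t_{l,j(l)}$ and $(h^{1-q/s}t_{l,j(l)})^{1/2}$. By \eqref{eq:signal}, it suffices that
\begin{equation}\label{eq:cond2}
h\le h_1,\qquad nh^{2q+1}\ge Ct_{l,j(l)},\qquad nh^{1/\rho}\ge C\sqrt{t_{l,j(l)}} .
\end{equation}

(a) Take $h_*=A\psi_n(q,s)$ with a large constant $A$. On $\Theta_1$, \eqref{eq:cond1} holds for every $h\ge h_*$. On $\Theta_2\cup\Theta_3$, it holds for $h>h_1$ and large $n$, so it remains to check \eqref{eq:cond2} for $h_*\le h\le h_1$. On $\Theta_3$ we have $1/\rho=2q+1$ and $nh^{1/\rho}\ge At_n$, which gives both inequalities. On $\Theta_2$ we have $nh^{1/\rho}\ge A\sqrt{t_n}$ and $nh^{2q+1}\ge n^{1-\rho(2q+1)}$, where the exponent is positive and bounded away from zero on $\cK$.

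Hence every $l$ with $2^l\ge nh_*$ is effective. By \eqref{eq:key} and \eqref{eq:rank}, $|\widetilde u_n-u_0|\le Ch_*$. In all three cases $nh_*^{2q+1}\ge t_n$ for large $n$. Lemmas \ref{lem:conc} and \ref{lem:energy} therefore show that the excluded events have probability tending to zero, uniformly in $r$ and $(q,s)\in\cK$.

(b) Let $t\ge1$ be a constant and $l_*=\lceil\log_2n^{1-\rho}\rceil$. Set $t_{l,j}=t+l-l_*$ if $l\ge l_*$ and $j\in\{0,j(l)\}$, using only $j=0$ on $\Theta_1$. Set all other levels to infinity. Then $\sum_{l,j}e^{-t_{l,j}}\le4e^{-t}$. By Lemma \ref{lem:conc}, we can fix $t$ so large that $\limsup_n\sup_r\prob(\cG_n^c)\le\eta/2$.

For $l\ge l_*$ we have $nh^{2q+1}\ge nh^{1/\rho}\ge2^{l-l_*}$. There is thus a constant integer $l_1$ such that, for large $n$, every $l\ge l_*+l_1$ satisfies \eqref{eq:cond1} or \eqref{eq:cond2}. Here \eqref{eq:cond1} again covers $h>h_1$, because $t_{l,0}=O(\log n)$. Take $h_*=2^{l_*+l_1}/n$, and enlarge $l_1$ until the term $C/(nh_*^{2q+1})\le C2^{-l_1}$ in Lemma \ref{lem:energy} is at most $\eta/2$. Since $h_*\le2^{l_1+1}n^{-\rho}$, the result follows from \eqref{eq:key} and \eqref{eq:rank}.
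\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

In part (a), let $\cK=\{(q,s)\}$. In both parts, put $q_*=\min_\cK q$, so that $s\le q_*\le q$ on $\cK$. We take $\alpha_0=\beta_0=0$. The baseline function is $r_0(x)=A(1/2-x)_+^{q_*}$, whose threshold is $1/2$.

\emph{The alternatives.} Fix $(q,s)\in\cK$ and $0<h\le h_0/2$, and put $u=1/2+h$. Let $M=\lfloor h^{1-q/s}\rfloor\ge1$ if $s>0$, and $M=n$ if $s=0$. Let $\phi(y)=y^s(1-y)^s$ on $[0,1)$ and $\phi=0$ elsewhere. For $\omega\in\{-1,1\}^M$, define
$$g_\omega(x)=Ah^q\sum_{i=1}^M\omega_i\,\phi\Big(\frac{2M(u-x)}h-i+1\Big).$$
The bumps are non-zero on disjoint subsets of $(u-h/2,u]$, and $r_\omega=r_0+g_\omega$ has threshold $u$.

We check \eqref{eq:margin} at distance $z$ from $u$. For $0<z\le h/2$,
$$\int_{u-z}^ur_\omega^2\ge cA^2h^{2q}z\min(1,2Mz/h)^{2s}\ge cA^2h^{2q}z(z/h)^{2s}\ge cA^2z^{2q+1}.$$
By monotonicity of the integral, the last bound extends to $z\le2h$ with a smaller $c$. For $2h<z\le h_0$, the function $r_0$ alone contributes $A^2(z-h)^{2q_*+1}/(2q_*+1)\ge cA^2z^{2q+1}$. Choose $A$ so that $cA^2\ge c_0$ and $r_0$ also satisfies \eqref{eq:margin}.

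For $s>0$, the function $\phi$ has H\"older smoothness $s$ on $\mathbb R$, and its derivatives of order less than $s$ vanish at $0$ and $1$. The H\"older constant of $g_\omega$ is therefore at most $CAh^q(2M/h)^s\le CA$. That of $r_0$ is also at most $CA$, since $s\le q_*$. Both functions are bounded by $A$, and the constants depend only on $\max_\cK q$. For $L\ge L_0=CA$, both $r_0$ and all the $r_\omega$ belong to $\cR(q,s)$.

\emph{The likelihood ratio.} Let $\prob_0$ be the law of the sample under $r_0$. Let $\Lambda$ be the density, with respect to $\prob_0$, of the uniform mixture of the laws under the $r_\omega$. For normal errors and independent uniform sign vectors $\omega,\omega'$,
$$\esp_0(\Lambda^2)=\esp_{\omega,\omega'}\left[\esp\exp\{g_\omega(X)g_{\omega'}(X)/\sigma^2\}\right]^n .$$
We have $\esp\{g_\omega(X)g_{\omega'}(X)\}=\sum_i\omega_i\omega_i'\kappa_i$, with $0\le\kappa_i\le Ch^{2q+1}/M$, and $\esp\{g_\omega^2(X)g_{\omega'}^2(X)\}\le Ch^{4q+1}$. Use $e^y\le1+y+y^2$ for $|y|\le1$, and then $\cosh y\le e^{y^2/2}$. For small $h$, this gives
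\begin{equation}\label{eq:chi}
\log\esp_0(\Lambda^2)\le C\left(n^2h^{4q+2}/M+nh^{4q+1}\right).
\end{equation}
If $s=0$, the first term in parentheses is at most the second. If $s>0$, it is at most $2n^2h^{4q+1+q/s}$.

\emph{Part (a).} Take $h=\theta n^{-\rho}$ with $0<\theta<1$. By \eqref{eq:rho}, the right side of \eqref{eq:chi} is at most $C\theta$. For small $\theta$, the total variation distance between $\prob_0$ and the mixture is at most $\{\esp_0(\Lambda^2)-1\}^{1/2}/2\le1/3$. Consider the event $E=\{|\overline u_n-1/2|\le h/3\}$. The error exceeds $h/3$ on $E^c$ under $r_0$, and on $E$ under every $r_\omega$. The probability of $E^c$ under $\prob_0$ and that of $E$ under the mixture add up to at least $2/3$. This proves (a).

\emph{Part (b).} Take $h=\theta\psi_n(q,s)$. If $\cK\subset\{s<q/(4q+1)\}$, then $nh^{4q+1}\le\theta t_n$, and $nh^{q/s}\to0$ uniformly over the points of $\cK$ with $s>0$. If $\cK\subset\Theta_2$, then $n^2h^{4q+1+q/s}\le\theta t_n$, and $nh^{4q+1}\to0$ uniformly on $\cK$. In both cases the right side of \eqref{eq:chi} is at most $C\theta t_n$ for large $n$. Fix $\theta$ so small that $\esp_0(\Lambda^2)\le(\log n)^{1/4}$ throughout $\cK$.

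The image $\rho(\cK)$ is an interval of positive length. Let $J=\lfloor\sqrt{\log n}\rfloor$, and choose $(q_\nu,s_\nu)\in\cK$, $1\le\nu\le J$, whose values of $\rho$ increase in equal steps across this interval. Let $h^{(\nu)}=\theta\psi_n(q_\nu,s_\nu)$, and let $\Lambda_\nu$ be the corresponding likelihood ratios. Then $h^{(\nu+1)}/h^{(\nu)}\le\exp(-c\sqrt{\log n})$. For large $n$, the intervals $(1/2+h^{(\nu)}/2,\,1/2+h^{(\nu)}]$ that carry the perturbations are therefore disjoint. The same Gaussian computation gives $\esp_0(\Lambda_\nu\Lambda_{\nu'})=1$ for $\nu\ne\nu'$. Consequently,
$$\esp_0\Big(\frac1J\sum_{\nu=1}^J\Lambda_\nu-1\Big)^2\le\frac{(\log n)^{1/4}}J\to0 ,$$
so the total variation distance between $\prob_0$ and the overall mixture tends to zero.

Let $E=\{|\overline u_n-1/2|\le h^{(J)}/3\}$. Under $r_0\in\cR(q_J,s_J)$, the error exceeds $h^{(J)}/3$ on $E^c$. Under any alternative of index $\nu$, it exceeds $h^{(\nu)}/3$ on $E$. The probability of $E^c$ under $\prob_0$ and that of $E$ under the overall mixture add up to at least $1-o(1)$. This proves (b) with $c=\theta/3$. \qed

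\end{document}
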